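# Nonconvergence of Sparse Quasi-Newton Updates Beyond Broyden's Convex Family

Claude

*Autonomous unpublished manuscript*

**Abstract** The MCQN update combines a quasi-Newton formula with maximum determinant positive definite matrix completion. Dai and Yamashita (J Oper Res Soc China 2:39–56, 2014) proved its local superlinear convergence for Broyden parameters $\phi\in[0,1]$, and found that larger values, such as 4 and 5, work better in practice. In this paper, we show that for every fixed $\phi>1$ there is a strictly convex quadratic, of a dimension depending on $\phi$, on which the method with exact line searches converges to a nonstationary point. The example uses the exact sparsity pattern of the Hessian and starts from the identity matrix. Hence, among fixed nonnegative parameters, the convex family is exactly the range in which MCQN converges on all strictly convex quadratics. If the steps need only satisfy the strong Wolfe conditions, with a curvature constant above $8/(5+\sqrt{1+8\phi})$, then a quadratic in three variables suffices. No such quadratic exists in two variables.

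**Keywords** Quasi-Newton method · Sparsity · Positive definite matrix completion · Broyden's family · Global convergence · Counterexample

## 1 Introduction

We study quasi-Newton methods for the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f$ has a sparse Hessian. Given $g_k=\nabla f(x_k)$ and a positive definite matrix $H_k$, such a method sets $x_{k+1}=x_k+s_k$ with $s_k=-\alpha_kH_kg_k$. The step satisfies the Wolfe conditions if

$$f(x_{k+1})\le f(x_k)+\sigma_1g_k^\top s_k,\qquad g_{k+1}^\top s_k\ge\sigma_2g_k^\top s_k, \tag{1.2}$$

where $0<\sigma_1<\frac12$ and $\sigma_1<\sigma_2<1$. The strong Wolfe conditions also require $|g_{k+1}^\top s_k|\le\sigma_2|g_k^\top s_k|$. On a strictly convex quadratic, the exact line search satisfies all of these. With $y_k=g_{k+1}-g_k$, Broyden's family is

$$H^{QN}=H_k-\frac{H_ky_ky_k^\top H_k}{y_k^\top H_ky_k}+\frac{s_ks_k^\top}{s_k^\top y_k}+\phi_kv_kv_k^\top,\qquad v_k=\sqrt{y_k^\top H_ky_k}\Big(\frac{s_k}{s_k^\top y_k}-\frac{H_ky_k}{y_k^\top H_ky_k}\Big). \tag{1.3}$$

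This matrix is positive definite whenever $\phi_k\ge0$ and $s_k^\top y_k>0$. The convex family $\phi_k\in[0,1]$ runs from DFP ($\phi_k=0$) to BFGS ($\phi_k=1$).

Let $F$ be a symmetric set of index pairs that contains the diagonal and has a chordal graph. Let $\mathcal S_F$ be the space of symmetric matrices vanishing outside $F$, and assume that the Hessian lies in $\mathcal S_F$. Yamashita's MCQN update [12] takes $H_{k+1}$ to be the positive definite matrix of largest determinant that agrees with $H^{QN}$ on $F$. By [7], it is the unique positive definite matrix with

$$(H_{k+1})_{ij}=H^{QN}_{ij}\ \text{ for }(i,j)\in F,\qquad H_{k+1}^{-1}\in\mathcal S_F. \tag{1.4}$$

Local superlinear convergence was proved in [12] for DFP, and by Dai and Yamashita [5] for the convex family. For that family, global convergence on uniformly convex functions of two variables was proved in [4]. The experiments in [5], however, favor parameters outside the convex family. The values 4 and 5 clearly outperform BFGS there, although the analysis stops at $\phi_k=1$.

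The dense case suggests that this restriction might be an artifact of the proof. With exact line searches, all parameters $\phi_k\ge0$ give the same iterates [6] and minimize a strictly convex quadratic in at most $n$ steps [10, Sect. 6.3]. With inexact line searches, global convergence on convex problems was proved by Byrd, Nocedal and Yuan [2] for the convex family without DFP, and by Zhang and Tewarson [13] for a range of parameters beyond BFGS. The counterexamples for BFGS of Dai [3] and Mascarenhas [9] are nonconvex. The recent counterexample for DFP of Liu et al. [8] is uniformly convex, but it is not quadratic and its line searches are inexact.

The purpose of this paper is to show that, for global convergence of MCQN, the restriction cannot be relaxed at all. For every fixed $\phi>1$, the method can converge to a nonstationary point of a strictly convex quadratic, even with exact line searches.

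Like the examples in [3, 9, 11], ours rest on a pattern of steps that repeats up to scaling. Here the pattern is only approached in the limit, while $H_k$ grows geometrically. Section 2 shows that such a pattern yields a counterexample. Section 3 gives an explicit pattern in three variables for Wolfe line searches. Sections 4 and 5 treat exact line searches, and the last section discusses the limits of the results.

## 2 Properties of the MCQN Update

Throughout, $f(x)=\frac12x^\top Gx$ with $G\in\mathcal S_F$ positive definite. A run that terminates at $0$ counts as convergent. Let $\theta_k$ be the angle between $-g_k$ and $s_k$. Under (1.2), Zoutendijk's theorem [10, Theorem 3.2] gives

$$\sum_k\|g_k\|^2\cos^2\theta_k<\infty. \tag{2.1}$$

The following fact is implicit in [5].

**Proposition 2.1** *If $\phi_k\in[0,1]$ and (1.2) holds for all $k$, then $x_k\to0$ for every $x_0$ and every positive definite $H_0$.*

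*Proof* Let $\psi(H)=\operatorname{tr}H-\ln\det H$ be the function of Byrd and Nocedal [1]. Put $\tilde H_k=G^{1/2}H_kG^{1/2}$, let $e$ be the unit vector along $G^{1/2}s_k$, and let $q=e^\top\tilde H_ke$. For a quadratic, inequality (2.10) of [5] reads

$$\psi(\tilde H_{k+1})\le\psi(\tilde H_k)-(q-1-\ln q)-(1-\phi_k)\frac{\|\tilde H_ke\|^2-q^2}{q}-\ln\big[1+\phi_k(q\,e^\top\tilde H_k^{-1}e-1)\big].$$

The three subtracted terms are nonnegative. Hence the condition numbers of $H_k$ are bounded, and (2.1) gives $g_k\to0$. □

The first condition in (1.4) says that $H_{k+1}-H^{QN}$ is orthogonal to $\mathcal S_F$ in the trace inner product. It follows that the method commutes with a change of variables $x=W\tilde x$ whenever $W^\top\mathcal S_FW=\mathcal S_F$. In particular, it commutes with diagonal scalings.

In our examples, $\phi_k\equiv\phi$ and the stepsize is a fixed multiple $t$ of the exact one. The graph of $F$ is a star together with isolated vertices. The variables are divided into classes, and class $j$ has $m_j$ members. Class $0$ consists of the center of the star. Every other class is either *attached*, meaning that all its members are adjacent to the center, or *isolated*.

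A *state* consists of a number $\varepsilon$ and vectors $a,g,\nu$ indexed by the classes, where $\nu_0=1$ and $\nu_j=0$ for isolated classes. If $\varepsilon$ and all $a_j$ are positive, the state represents the following data:

- the Hessian is diagonal, with entries $a_j/\varepsilon$ on class $j$;
- the gradient has entries $g_j/\sqrt{m_j}$ on class $j$;
- $H_k=I-e_0e_0^\top+\hat\nu\hat\nu^\top$, where $e_0$ is the coordinate vector of the center and $\hat\nu$ has entries $\nu_j/\sqrt{m_j}$ on class $j$.

When we work with states, subscripts refer to classes. Put $H=I-e_0e_0^\top+\nu\nu^\top$ and

$$\begin{gathered}p=Hg,\quad y=\operatorname{diag}(a)p,\quad h=Hy,\quad c=g^\top p,\quad N=p^\top y,\quad Q=y^\top h,\\ \alpha=\frac{tc}{N},\quad r=h-\frac QNp,\quad E=\frac{\phi rr^\top-hh^\top}{Q}+\varepsilon\frac{pp^\top}{N},\quad\chi=1+E_{00}.\end{gathered} \tag{2.2}$$

The stepsize is $\varepsilon\alpha$, and (1.3) adds $E_{ij}/\sqrt{m_im_j}$ to each entry of $H_k$ in the block $(i,j)$. Define $\bar\nu_j=(\nu_j+E_{0j})/\sqrt\chi$ for the center and the attached classes, and $\bar\nu_j=0$ otherwise. Define also

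$$\kappa_0^2=\chi,\qquad\kappa_j^2=1+\frac{E_{jj}+\nu_j^2-\bar\nu_j^2}{m_j}\quad(j\ne0). \tag{2.3}$$

Then $H_{k+1}$ is the sum of two matrices. One is diagonal, with entries $0$ at the center and $\kappa_j^2$ on class $j\ne0$. The other is the outer product of the vector with entries $\bar\nu_j/\sqrt{m_j}$. Indeed, this sum satisfies (1.4). After dividing the variables of class $j$ by $\kappa_j$, we obtain the next state:

$$\varepsilon^+=\varepsilon,\qquad a_j^+=\kappa_j^2a_j,\qquad g_j^+=\kappa_j(g_j-\alpha y_j),\qquad\nu_j^+=\bar\nu_j/\kappa_j. \tag{2.4}$$

This recursion is analytic wherever $N$, $Q$ and all $\kappa_j^2$ are positive, even if $\varepsilon$ or some $a_j$ vanish. It commutes with positive scalings of $(\varepsilon,a)$, with scalings of $g$, and with a change of sign of any pair $(g_j,\nu_j)$, $j\ne0$.

**Definition 2.2** Consider $L$ well-defined steps of (2.4) from a state with $\varepsilon=0$ and $a\ge0$. Let $\lambda_j$ be the product of the $L$ values of $\kappa_j^2$. These steps form a *cycle* if there are $\lambda>1$ and $\varrho>0$ such that:

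(i) they take $(a,g,\nu)$ to $(\lambda a,\varrho g,\nu)$, up to the above sign changes;

(ii) $\lambda_j<\lambda$ whenever $a_j=0$;

(iii) some isolated class $A$ has $a_A=0$ and $g_A\ne0$;

(iv) at one of the states, $\nu_j\ne0$ for all attached classes.

**Lemma 2.3** *Suppose that a cycle exists. Then there are a positive definite $G$ with sparsity pattern exactly $F$ and a point $x_0$ such that the method, with $H_0=I$ and $t$ times the exact stepsize, converges to a point other than $0$.*

*Proof* Let $\Psi$ perform $L$ steps, undo the sign changes, divide $(\varepsilon,a)$ by $\lambda$ and divide $g$ by $\varrho$. The first state of the cycle is a fixed point of $\Psi$. Collect $\varepsilon$ and those $a_j$ that vanish there in a vector $e$. Collect the deviations of the other coordinates from the fixed point in $w$. Then

$$\Psi(w,e)=\big(\Phi(w,e),\,D(w,e)e\big),$$

where $D$ is diagonal. By (ii) and $\lambda>1$, the diagonal entries of $D(0,0)$ lie in $(0,1)$.

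We use the Lyapunov–Perron argument for stable manifolds. Choose $\vartheta<1$ larger than these entries and different from the modulus of every eigenvalue of $\partial_w\Phi(0,0)$. Let $\Pi$ be the spectral projection for the eigenvalues of modulus below $\vartheta$. On sequences with finite norm $\sup_i\vartheta^{-i}\|(w_i,e_i)\|$, consider the continuously differentiable system

$$(w_{i+1},e_{i+1})=\Psi(w_i,e_i)\quad(i\ge0),\qquad\Pi w_0=0,\qquad e_0=\bar e.$$

Its linearization at zero has a bounded inverse: solve forward for $e_i$ and $\Pi w_i$, and backward from infinity for $(I-\Pi)w_i$. By the implicit function theorem, there is a solution of norm $O(\|\bar e\|)$ for each small $\bar e$. Take $\bar e>0$. Then all $e_i>0$, so the solution represents an actual run of the method, up to the symmetries of (2.4).

Put $z_j=g_j\sqrt{\varepsilon/a_j}$. This quantity is unaffected by the rescalings with $\kappa_j$, so the original variables of class $j$ are fixed nonzero multiples of $z_j$. By (2.4),

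$$z_A^+=(1-\alpha a_A)z_A,\qquad\|z^+-z\|^2=\varepsilon\alpha^2N=z_A^2\,\frac{a_A\alpha^2N}{g_A^2}.$$

Both $\alpha a_A$ and the last fraction are invariant under the symmetries. They are therefore $O(\|\bar e\|\vartheta^i)$ during the $i$th group of $L$ steps. For small $\bar e$, it follows that $z_A$ has a nonzero limit and that the steps are summable. Thus $x_k$ converges to a nonzero point.

Finally, start the run at a state close to the one in (iv). Let $W$ be the identity matrix with its column $e_0$ replaced by $\hat\nu$. The starting matrix equals $WW^\top$, and $W^\top\mathcal S_FW=\mathcal S_F$. In the variables $\tilde x=W^{-1}x$ the starting matrix is $I$. The Hessian entry linking the center to any other variable $i$ becomes $\hat\nu_iG_{ii}$, so the pattern is exactly $F$. □

## 3 Nonconvergence with Wolfe Line Searches

A cycle of length one already shows that Proposition 2.1 cannot be extended.

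**Theorem 3.1** *Let $\phi>1$, and suppose that the constants in (1.2) satisfy*

$$\sigma_2>\frac{8}{5+\sqrt{1+8\phi}}. \tag{3.1}$$

*Then there are a positive diagonal $3\times3$ matrix $G$, a point $x_0$ and strong Wolfe stepsizes such that MCQN, with the diagonal pattern, $\phi_k\equiv\phi$ and $H_0=I$, converges to a nonstationary point.*

*Proof* Take the center and two isolated classes $1$ and $A$, each of size one. Let $\rho_*^2=4/(1+\sqrt{1+8\phi})$. For $\rho\in(\rho_*,1)$, put $\lambda=(1+\phi\rho^2)/2$. Then $\lambda>\lambda\rho^2>1$. Take $\varepsilon=0$ and

$$a=(1-\rho,\,1+\rho,\,0),\qquad g_0^2=\frac{1+\rho}{2(1-\rho)},\qquad g_1^2=\frac{1-\rho}{2(1+\rho)},\qquad g_A^2=\frac{\lambda\rho^2-1}{\phi(1-\rho^2)}.$$

Here $N=1$ and $Q=1-\rho^2$. Choose $t=1/c\in(0,1)$, so that $\alpha=1$. For $j=0,1$, we have $h_j^2=Q/2$ and $r_j^2=\rho^2Q/2$, whence $\kappa_j^2=\lambda$. Moreover, $\kappa_A^2=1+\phi Qg_A^2=\lambda\rho^2<\lambda$. Therefore

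$$a^+=\lambda a,\qquad g^+=\rho\sqrt\lambda\,(g_0,-g_1,g_A).$$

This is a cycle, and Lemma 2.3 applies.

Along the resulting run, $f(x_{k+1})-f(x_k)=(1-t/2)g_k^\top s_k$ and $g_{k+1}^\top s_k=(1-t)g_k^\top s_k$. As $\rho\downarrow\rho_*$, the number $1-t$ tends to $2\rho_*^2/(1+\rho_*^2)$, which is the right-hand side of (3.1). Thus the strong Wolfe conditions hold for $\rho$ close to $\rho_*$. □

For the common choice $\sigma_2=0.9$, condition (3.1) holds for all $\phi\ge1.77$. The dimension cannot be lowered.

**Proposition 3.2** *If $n=2$, $\phi_k\ge0$ and (1.2) holds for all $k$, then $x_k\to0$.*

*Proof* The pattern is diagonal or full, so we may assume $G=I$. Let $e=s_k/\|s_k\|$, and let $e_\perp$ be a unit normal to it. By the secant equation, $H^{QN}=ee^\top+Ce_\perp e_\perp^\top$. Comparison with the DFP update gives

$$C=\det H^{QN}\ge\frac{\det H_k}{e^\top H_ke}\ge\lambda_{\min}(H_k).$$

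The matrix $H_{k+1}$ is $H^{QN}$ or its diagonal. By induction, $\lambda_{\min}(H_k)\ge c_0:=\min\{1,\lambda_{\min}(H_0)\}$. Hence $\|H_{k+1}\|\le C/c_0$ and $e_\perp^\top H_{k+1}e_\perp\ge C/2$.

Suppose that the decreasing sequence $\|x_k\|$ has a positive limit. Then $\cos\theta_k\to0$ by (2.1), and $\|s_k\|\le2\|x_k\|\cos\theta_k\to0$. Thus $g_{k+1}/\|g_{k+1}\|=\pm e_\perp+o(1)$. This gives $\cos\theta_{k+1}\ge c_0/2-o(1)$, a contradiction. □

## 4 Periodic Orbits of a Limit Recursion

From now on, $\phi>1$ is fixed and $t=1$. We first look for periodic orbits of (2.4) when $1/m_j=0$ for all $j\ne0$. Finite class sizes are restored in Sect. 5.

The difficulty is to make the largest $a_j$ grow. In units of $1/m_j$, its logarithm gains at most about $\phi-1$ in a step that makes the gradient of that class large. It loses about $1$ in the next step, which removes this gradient. We therefore use two directions, $T$ and $S$, among the same variables. The large gradient is created along $T$, and only rarely. Along $S$, the coupling to the center produces a small gain every four steps.

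Besides the center, take an isolated class $A$ and five attached classes $B,C,M,+,-$. Set

$$\varepsilon=a_0=a_A=a_C=0,\qquad a_B=1,\qquad g_0=0,\qquad g_A=1,\qquad g_C=\sqrt u.$$

When $1/m_j=0$, these values and all $a_j$ remain constant. For the attached classes, (2.4) becomes

$$g_j^+=g_j-\alpha y_j,\qquad\sqrt\chi\,\nu_j^+=\chi\nu_j+\mu g_j+\omega y_j, \tag{4.1}$$

where

$$\mu=-\frac{\phi r_0}{N},\qquad\omega=\frac{\phi r_0-h_0}{Q},\qquad\chi=1+\frac{\phi r_0^2-h_0^2}{Q}.$$

Note that $p_0=\nu^\top g$, $h_0=\nu^\top y$ and $Q=\|y\|^2+h_0^2$. For $j\ne0$, we have $p_j=g_j+\nu_jp_0$ and $h_j=y_j+\nu_jh_0$. We use $\gamma=g_C\nu_C$ in place of $\nu_C$, so that $\sqrt\chi\,\gamma^+=\chi\gamma+\mu u$. The exact line search and the identity $(H+E)y=0$ give

$$\sum_jp_jg_j^+=0,\qquad\sum_j\nu_j^+y_j=0. \tag{4.2}$$

Recursion (4.1) keeps its form under a rotation of the two coordinates $\pm$. We work in rotated coordinates $(T,S)$, and we take

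$$a_M=\delta_M^{-2},\qquad\begin{pmatrix}y_T\\y_S\end{pmatrix}=\delta_T^{-2}\left[I+\delta_T\ell\begin{pmatrix}0&1\\1&d\end{pmatrix}\right]\begin{pmatrix}p_T\\p_S\end{pmatrix},\qquad\delta_M=\delta,\quad\delta_T=\delta\tau. \tag{4.3}$$

Thus the axes $\pm$ are the eigenvectors of $\left(\begin{smallmatrix}0&1\\1&d\end{smallmatrix}\right)$. The numbers $u,d,\delta,\tau$ are parameters, while $\ell$ will be an unknown.

We seek an orbit of $K\ge2$ *rounds*, each of four steps. The sign of $(g_B,\nu_B)$ is changed after every round, and Round $K$ is followed by Round 1. Each round has a *leader* $J$: in Round 1 it is $T$, and in all others it is $M$. Within a round, Step $i$ starts at State $i$, whose values carry the superscript $(i)$ when necessary. The superscript $(5)$ marks the result of Step 4. We write $\pi_i=p_0^{(i)}$.

All $4K$ states are treated as unknowns, and the equations say that each step leads to the next state. At every state, $g_B,\nu_B,\gamma$ are unknowns. For $j\in\mathcal H=\{M,T,S\}$, we recover $g_j$ from $p_j$ and $\nu_j$ by

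$$\Big(1+\sum_{j\in\mathcal H}\nu_j^2\Big)p_0=\nu_Bg_B+\gamma+\sum_{j\in\mathcal H}\nu_jp_j,\qquad g_j=p_j-\nu_jp_0. \tag{4.4}$$

The six remaining unknowns of each state are chosen as follows, with $j\in\mathcal H$.

- **State 1:** all $\nu_j$, the number $\xi=\delta_Jy_J$, and $y_j$ for $j\ne J$.
- **State 2:** $X=\delta_Jp_J$, $\theta=\nu_J/\delta_J$, and $\nu_j$ for $j\ne J$. In addition, for $j\ne J$, we use $w_j:=\delta_J^2y_j$ if $J=M$, and $p_j$ if $J=T$.
- **States 3 and 4:** all $\nu_j$ and $y_j$.

We make two adjustments. At State 1 of Round 1, we fix $y_S=0$ and let $\ell$ take its place as an unknown. In each round, we regard the value $\mu_1$ of $\mu$ in Step 1 as an extra unknown. We substitute $r_0=-\mu_1N/\phi$ in that step and add the defining equation

$$p_0=\frac NQ\Big(h_0+\frac{\mu_1N}{\phi}\Big). \tag{4.5}$$

The system is square. We now scale its equations so that they extend analytically to $\delta=\tau=0$. By a *limit* we mean the value there. We work where $\xi>0$, $X\ne0$, and $p_B\ne0$ at States 3 and 4.

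*Step 1.* The quantities $N$, $\delta_Jh_0$ and $\delta_J^2Q$ are analytic, with limits $p_B^2+\xi^2$, $\nu_J\xi$ and $(1+\nu_J^2)\xi^2$. Hence $\omega\to0$ and $\chi\to1/(1+\nu_J^2)$, and (4.5) becomes $\pi_1=0$. Consequently $g_j=0$ for $j\in\mathcal H$. Writing $x=g_B^{(1)}$, we have

$$\alpha=\frac{1+u+x^2}{x^2+\xi^2}=:1+\beta.$$

Multiply the equation for $g_J$ by $\delta_J$. Compute $\nu_J^+$ from (4.2), and divide its equation by $\delta_J$. The limit equations are

$$\begin{gathered}g_j^{(2)}=g_j-\alpha y_j,\qquad\sqrt\chi\,\nu_j^{(2)}=\chi\nu_j+\mu_1g_j\qquad(j\ne J\text{ attached}),\\X=-\alpha\xi,\qquad\theta\xi=-\sum_{j\ne J}\nu_j^{(2)}y_j.\end{gathered} \tag{4.6}$$

*Step 2.* The quantities $\delta_J^2c$, $\delta_J^4N$ and $\delta_J^6Q$ are analytic with limit $X^2$, and $\delta_J^3y_J\to X$. Also $\delta_J^2h_0$, $\delta_J^2r_0$ and $w_j=\delta_J^2y_j$ ($j\ne J$) are analytic. Hence $\alpha/\delta_J^2\to1$, $\chi\to1$, $\mu=O(\delta_J^2)$ and $\omega=O(\delta_J^4)$. By (4.2), the quotients below are analytic, and

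$$\frac{g_J^+}{\delta_J}\to-\frac1X\sum_{j\ne J}p_jg_j^+,\qquad\frac{\nu_J^+}{\delta_J}\to-\frac1X\sum_{j\ne J}\nu_jw_j. \tag{4.7}$$

Given the equation for $\nu_J$, the equation for $g_J$ is equivalent to $\delta_J^{-1}\big(g_J^++\nu_J^+\pi_3-p_J^{(3)}\big)=0$. Since $p_J^{(3)}=O(\delta_J^2)$, the limit equations are

$$g_j^{(3)}=g_j-w_j,\quad\nu_j^{(3)}=\nu_j\quad(j\ne J),\qquad\nu_J^{(3)}=0, \tag{4.8}$$

$$\sum_{j\ne J}\big(p_jg_j^{(3)}+\pi_3\nu_jw_j\big)=0. \tag{4.9}$$

In the limit, $w_B=0$. If $J=M$, then $p_T=p_S=0$. If $J=T$, then $w_M=0$ and $w_S=p_S+\ell X$.

*Steps 3 and 4.* No scaling is needed. In the limit, $p_j=0$ for $j\in\mathcal H$, so $N=p_B^2$. The equations for these $g_j$ become

$$\alpha y_j=\nu_j^+p_0^+-\nu_jp_0\qquad(j\in\mathcal H). \tag{4.10}$$

Call an unknown *idle* if it has index $M$ or $T$ and is not one of $\xi,X,\theta$. Call an equation idle if it has index $M$ or $T$ and is neither (4.9) nor in the second line of (4.6). There are equally many idle unknowns and idle equations. The idle limit equations hold whenever the idle unknowns vanish. We set these unknowns to zero and solve the remaining equations.

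Write $v=\nu_S^{(1)}$ and $\gamma=\gamma^{(1)}$. The equation $\pi_1=0$ gives $\nu_B^{(1)}=-\gamma/x$. By (4.6) and (4.8), States 2 and 3 both have

$$g_B=-\beta x,\qquad\nu_B=b:=\mu_1x-\gamma/x,\qquad\nu_S=v,\qquad\gamma^{(2)}=\gamma^{(3)}=\gamma+\mu_1u.$$

Moreover, $\pi_2=-\beta xb+\gamma^{(2)}+\theta X+vg_S^{(2)}$. Using (4.6) here and (4.4) at State 3, we get

$$\pi_2=\mu_1(x^2+u),\qquad\pi_3=\frac{\gamma^{(2)}-\beta xb}{1+v^2}.$$

The equations for $g_S$ in Steps 1 and 2 now give

$$\begin{aligned}J=M:&\quad y_S^{(1)}=v\pi_2/(1+\beta),\qquad w_S=v(\pi_3-\pi_2);\\J=T:&\quad p_S^{(2)}=v\pi_2,\qquad w_S=v\pi_3,\qquad\ell=v(\pi_3-\pi_2)/X.\end{aligned} \tag{4.11}$$

For both leaders, (4.9) becomes the same equation:

$$1+u+\gamma^{(2)}\pi_2-\beta x(b\pi_2-\beta x)+v^2\pi_3(\pi_3-\pi_2)=0. \tag{4.12}$$

In each of Steps 3 and 4, the new values of $g_B,\nu_B,\gamma,\nu_S$ are explicit functions of the old ones and of $y_S$. So (4.10) is a scalar equation for $y_S$. When $\nu_S=\gamma=u=0$, it has the solution $y_S=0$, for which $\nu_S^+=\nu_B^+=p_0^+=0$ by (4.1) and (4.2). Its derivative with respect to $y_S$ is then $\alpha\ne0$. Hence it determines $y_S$ analytically for small $\nu_S,\gamma,u$.

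Use $\beta$ in place of $\xi>0$, and put $z=(x,\beta,\mu_1,v,\gamma)$. We have eliminated all other unknowns of the round, each by an equation with nonzero derivative. Let a prime mark the next round. What remains is a system

$$\mathcal G(z,z')=0$$

of five equations, which does not depend on the leader. It consists of (4.12) and

$$x'=-g_B^{(5)},\qquad v'=\nu_S^{(5)},\qquad\gamma'=\gamma^{(5)},\qquad\gamma'=-\nu_B^{(5)}g_B^{(5)}. \tag{4.13}$$

**Lemma 4.1** *For every sufficiently small $u>0$, the system $\mathcal G(z,z)=0$ has a solution at which $\partial_z\mathcal G+\partial_{z'}\mathcal G$ is nonsingular. At this solution:*

(a) *$v$, $b$, $\gamma^{(2)}$, $\theta$, $\pi_3$, $\pi_3-\pi_2$ and $h_S^{(3)}$ are nonzero;*

(b) *the product of the four values of $\chi$ is less than one;*

(c) *$\sqrt\chi\ne\omega p_0^+/\alpha$ in Steps 3 and 4.*

*Proof* Put $u=\eta^4$, $v=\eta\hat v$ and $\gamma=\eta^4\hat\gamma$, with $x,\beta,\mu_1,\hat v,\hat\gamma>0$. All quantities are analytic in $\eta$ and these five variables. We record their leading terms as $\eta\to0$. We have $b\simeq\mu_1x$, $\pi_2\simeq bx$ and $\pi_3\simeq-\beta xb$. Define

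$$\bar p=-\beta x(1+b^2),\qquad\chi_3=\frac1{1+b^2},\qquad c_3=1+\beta^2x^2(1+b^2),\qquad c_4=1+\bar p^{-2}.$$

In Step 3, $p_B\simeq\bar p$, $h_0\simeq b\bar p$, $Q\simeq(1+b^2)\bar p^2$ and $\alpha\simeq c_3/\bar p^2$. Hence $r_0=O(\eta^2)$, $\chi\simeq\chi_3$ and $g_B^{(4)}\simeq-1/\bar p$. Equation (4.10) gives $y_S\simeq-v\pi_3\bar p^2/c_3$. Then (4.1) and (4.2) yield

$$\nu_S^{(4)}\simeq Rv,\qquad\pi_4\simeq-\frac{Rv^2\pi_3}{c_3},\qquad h_S^{(3)}\simeq\frac{vb\bar p}{c_3},\qquad\text{where }R=\frac{\chi_3+\pi_3^2/c_3}{\sqrt{\chi_3}}.$$

In Step 4, $p_0$, $h_0$ and $r_0$ are $O(\eta^2)$. Hence $\chi\simeq1$, $\alpha\simeq c_4\bar p^2$ and $y_S\simeq-Rv\pi_4/\alpha$. It follows that

$$g_B^{(5)}\simeq\bar p,\qquad\nu_S^{(5)}\simeq Rv,\qquad\gamma^{(5)}\simeq\sqrt{\chi_3}\,(\gamma+\mu_1u),\qquad\nu_B^{(5)}g_B^{(5)}\simeq\frac{R^3v^4\pi_3}{c_3c_4}.$$

Divide the last three equations of (4.13) by $\eta$, $\eta^4$ and $\eta^4$. At $\eta=0$, the system $\mathcal G(z,z)=0$ becomes

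$$\beta x^2b^2=1+\beta^2x^2,\qquad\beta(1+b^2)=1,\qquad R=1, \tag{4.14}$$

$$\hat\gamma=\sqrt{\chi_3}\,(\hat\gamma+\mu_1),\qquad\hat\gamma=\frac{R^3\beta xb}{c_3c_4}\,\hat v^4. \tag{4.15}$$

The first two equations give $b^2=1/\beta-1$ and $x^2=1/(1-\beta-\beta^2)$. Then $\chi_3=\beta$ and $\pi_3^2/c_3=\beta/(1+\beta)$, so

$$R=\frac{\sqrt\beta\,(2+\beta)}{1+\beta}.$$

This function has a positive derivative on $(0,\frac13]$. It vanishes at $0$ and equals $7/\sqrt{48}>1$ at $\frac13$. Thus $R=1$ has a simple root $\beta\in(0,\frac13)$. At this root, $\xi^2=x^2(1-2\beta-\beta^2)/(1+\beta)>0$, as required. Equations (4.15) then determine $\hat\gamma>0$ and $\hat v>0$.

Each unknown was obtained in turn as a simple root, so the Jacobian is nonsingular. The implicit function theorem gives the solution for small $\eta>0$. Statements (a)–(c) follow from the leading terms, together with $\theta\simeq-bx/\xi$ and $p_0^+=O(\eta^2)$ in Steps 3 and 4. □

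Fix such a value $u=u_0$. At the corresponding solution, put

$$Y=\frac{\phi x^4}{(x^2+\xi^2)^2}-2,\qquad Z=(\phi-1)\sum_{i=3,4}\frac{(h_S^{(i)})^2}{Q^{(i)}}. \tag{4.16}$$

Then $Z>0$. This is where the hypothesis $\phi>1$ is used.

The polynomial $\det(\partial_z\mathcal G+\zeta\,\partial_{z'}\mathcal G)$ in $\zeta$ does not vanish at $\zeta=1$, so it has finitely many zeros. Roots of unity of distinct prime orders are distinct. We can therefore fix a prime $K$ such that

$$KZ>|Y| \tag{4.17}$$

and no $K$th root of unity is a zero of this polynomial.

**Lemma 4.2** *The scaled equations for $K$ rounds have a solution that is analytic in $(u,d,\delta,\tau)$ near $(u_0,0,0,0)$ and repeats the solution of Lemma 4.1 when $\delta=\tau=0$. Their Jacobian with respect to the unknowns is nonsingular. For $\tau=0$, State 1 of Round 1 satisfies*

$$p_M=C_1\delta^3+O(\delta^4),\qquad C_1=C_1(u,d)\ne0. \tag{4.18}$$

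*Proof* Consider the repeated solution at $\delta=\tau=0$. The idle equations vanish identically when the idle unknowns vanish, so the Jacobian is block triangular. After the eliminations above, the non-idle block is block circulant. Its determinant is $\prod_{\zeta^K=1}\det(\partial_z\mathcal G+\zeta\,\partial_{z'}\mathcal G)\ne0$.

For the idle block, let $j\in\{M,T\}$ and consider the linearized equations. In Steps 3 and 4, (4.1) and (4.10) give

$$\Big(\sqrt\chi-\frac{\omega p_0^+}{\alpha}\Big)\nu_j^+=\Big(\chi-\mu p_0-\frac{\omega p_0}{\alpha}\Big)\nu_j. \tag{4.19}$$

By Lemma 4.1(c), this determines $\nu_j^+$ from $\nu_j$. Steps 1 and 2 leave $\nu_j$ unchanged if $j$ is not the leader, and give $\nu_j^{(3)}=0$ if it is. Both $M$ and $T$ lead some round. Hence all idle $\nu_j$ vanish in any solution of the linearized system. The equations for $g_j$ in (4.6), (4.8) and (4.10) then force the other idle unknowns to vanish. So the Jacobian is nonsingular, and the implicit function theorem applies.

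Now let $\tau=0$. In Round $K$, (4.7) and (4.11) give

$$\nu_M^{(3)}=C_2\delta+O(\delta^2),\qquad C_2=-v^2(\pi_3-\pi_2)/X\ne0.$$

In the next four steps, the equations with index $M$ are homogeneous linear equations in the unknowns with that index, with analytic coefficients. The terms of order $\delta$ therefore satisfy the linearized equations. Relation (4.19) also holds for $j=S$, and $\nu_S^{(5)}=\nu_S^{(3)}\ne0$. Thus its two multipliers have product one, and $\nu_M=C_2\delta+O(\delta^2)$ at States 1–3 of Round 1. In that round, up to $O(\delta^2)$,

$$-(1+\beta)y_M^{(1)}=g_M^{(2)}=g_M^{(3)}=-C_2\delta\pi_3.$$

Since $p_M=\delta^2y_M$, this proves (4.18). □

For small positive $\delta$ and $\tau$, all our changes of unknowns and equations are invertible. Lemma 4.2 thus gives periodic orbits of (4.1).

## 5 Nonconvergence with Exact Line Searches

For each class $j\ne0$, let $\Delta_j$ be the sum of $E_{jj}$ over the $4K$ steps of the orbit. For $j=\pm$, this refers to the original axes. By (2.3), $\Delta_j/m_j$ is the first-order term of $\ln\lambda_j$. To obtain a cycle, we must match these growth rates with integer class sizes. The next lemma provides the necessary freedom.

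**Lemma 5.1** *Arbitrarily close to $(u_0,0,0,0)$ there are parameters $(u,d,\delta,\tau)$ with $\delta,\tau>0$ at which all six $\Delta_j$ are positive and the map*

$$(u,d,\delta,\tau)\mapsto(\rho_1,\rho_2,\rho_3,\rho_4)=\Big(\frac{\Delta_C}{\Delta_A},\ \frac{\Delta_-}{\Delta_+},\ \frac{\Delta_M}{\Delta_B},\ \frac{\Delta_+}{\Delta_B}\Big) \tag{5.1}$$

*has a nonsingular Jacobian.*

*Proof* First consider the $(T,S)$ block of $E=(\phi rr^\top-hh^\top)/Q$. Let $j\in\{T,S\}$.

- In Step 1, $\delta_Jh_j$ and $\delta_Jr_j$ are analytic. Their limits are $\xi$ and $\xi x^2/(x^2+\xi^2)$ if $j=J$, and zero otherwise. Also $\delta_J^2Q\to\xi^2$.
- In Step 2, $\delta_J^3h_j$ and $\delta_J^3r_j$ are analytic. Their limits are $X$ and $0$ if $j=J$, and zero otherwise. Also $\delta_J^6Q\to X^2$.
- In Steps 3 and 4, the limits satisfy $h_T=r_T=0$ and $r_S=h_S$.

Hence the sum of these blocks is analytic, with limit $\operatorname{diag}(Y,KZ)$. Returning to the axes $\pm$, we obtain at $\delta=\tau=0$

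$$\Delta_\pm=\frac{KZ+Y}{2}\pm\frac{KZ-Y}{2}\,\frac{d}{\sqrt{d^2+4}}.$$

By (4.17), $\Delta_\pm>0$ and $\partial_d\rho_2\ne0$ at $(u_0,0,0,0)$.

Next let $j\in\{A,B,C,M\}$. Then $E_{jj}$ is analytic in Steps 2–4. In Step 1, $\delta_Jh_j$ and $\delta_J^2r_j$ are analytic, and hence so is $\delta_J^2E_{jj}$. Therefore $\delta_T^2\Delta_j$ is analytic. At $\tau=0$, only Step 1 of Round 1 contributes to it, and

$$\delta_T^2\Delta_j=\frac{\phi\,\delta_T^2Q}{N^2}\,p_j^2, \tag{5.2}$$

where both sides denote analytic extensions and the right-hand side is evaluated at that step. The factor before $p_j^2$ is positive.

At $\delta=\tau=0$, we have $p_A^2=1$, $p_B^2=x^2$ and $p_C^2=u$. Thus $\Delta_A,\Delta_B,\Delta_C$ are positive for small $\delta,\tau>0$, and $\rho_1=u$ in the limit. So $(\rho_1,\rho_2,\delta,\tau)$ are local coordinates. Fix $\rho_1$ and $\rho_2$ at their values at $(u_0,0,0,0)$.

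By (4.18) and (5.2), $\rho_3=C_3\delta^6+O(\delta^7)$ at $\tau=0$, with $C_3>0$. Also, $\sqrt{\rho_4}$ is $\delta\tau$ times a positive analytic function. Fix a small $\delta>0$. At $\tau=0$, we have $\rho_3>0$, and the Jacobian of $(\rho_3,\sqrt{\rho_4})$ with respect to $(\delta,\tau)$ is triangular and nonsingular. Both properties persist for small $\tau>0$. Finally, $\Delta_M=\rho_3\Delta_B>0$. □

We can now prove the main result.

**Theorem 5.2** *For every $\phi>1$, there are a dimension $n$, a positive definite matrix $G\in\mathbb R^{n\times n}$ and a point $x_0$ with the following properties. The graph of $G$ is a star together with isolated vertices. On $f(x)=\frac12x^\top Gx$, MCQN with the sparsity pattern of $G$, $H_0=I$, $\phi_k\equiv\phi$ and exact line searches generates an infinite sequence that converges to a point $\bar x$ with $\nabla f(\bar x)\ne0$.*

*Proof* By Lemma 2.3, it suffices to find a cycle with $t=1$. Choose parameters as in Lemma 5.1. Since (5.1) is a local diffeomorphism there, we may assume that $\rho_1,\dots,\rho_4$ are rational.

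The first state of the orbit, including $a$ and $g_C$, is determined by thirteen numbers. These are $u,d,\delta,\tau$, the number $\ell$, and the eight coordinates of that state other than $y_S=0$. Let these thirteen numbers vary. Regard the $1/m_j$, $j\ne0$, as small real parameters, and perform $4K$ steps of the full recursion (2.4) with $\varepsilon=0$. We impose thirteen equations.

Nine of them require the final values of $g_j/\sqrt{\lambda_A}$ for $j=B,M,\pm$, and of $\nu_j$ for $j=B,C,M,\pm$, to equal the initial $g_j$ and $\nu_j$. For class $B$ we include the sign $(-1)^K$. When all $1/m_j=0$, these are the equations of Sect. 4 with the intermediate states and the unknowns $\mu_1$ eliminated. By Lemma 4.2, their Jacobian with respect to $\ell$ and the eight state coordinates is nonsingular.

By (2.3), $m_j\ln\lambda_j$ extends analytically to the point where all $1/m_j$ vanish. On a periodic orbit it equals $\Delta_j$ there, because the terms $\nu_j^2-\bar\nu_j^2$ telescope. The other four equations require the ratios in (5.1), with $m_j\ln\lambda_j$ in place of $\Delta_j$, to keep their chosen rational values.

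By Lemma 5.1, the Jacobian of all thirteen equations is nonsingular. They therefore have a nearby solution whenever all $m_j$, $j\ne0$, are large enough. Choose integers with

$$\frac{m_C}{m_A}=\rho_1,\qquad\frac{m_-}{m_+}=\rho_2,\qquad\frac{m_M}{m_B}=\rho_3,\qquad\frac{m_+}{m_B}=\rho_4,$$

and with both $m_B$ and $m_A/m_B$ large. Since $m_j\ln\lambda_j$ is close to $\Delta_j>0$, we obtain

$$1<\lambda_A=\lambda_C<\lambda_B=\lambda_M=\lambda_+=\lambda_-=:\lambda.$$

Recall that $a_0=a_A=a_C=g_0=0$. Thus condition (i) of Definition 2.2 holds with $\varrho=\sqrt{\lambda_A}$. By Lemma 4.1(b) and continuity, $\lambda_0<1$, so (ii) holds. Class $A$ gives (iii). For (iv), take State 2 of Round 2. There $\nu_B$, $\nu_C$ and $\nu_M=\delta\theta$ are nonzero by Lemma 4.1(a), and $|\nu_\pm|$ is close to $|v|/\sqrt2\ne0$. Hence the $4K$ steps form a cycle. □

Together with Proposition 2.1, this determines the admissible parameters.

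**Corollary 5.3** *Let $\phi_k\equiv\phi\ge0$. MCQN with exact line searches converges to the minimizer for all strictly convex quadratics, all chordal patterns containing that of the Hessian, and all starting data if and only if $\phi\le1$. For any fixed constants in (1.2), the same equivalence holds for convergence under all Wolfe line searches.*

## 6 Conclusions and Discussions

We have shown that BFGS is the exact boundary of global convergence for MCQN with a fixed nonnegative Broyden parameter on strictly convex quadratics. Beyond it, an accurate line search does not restore convergence. The failure comes from the completion, since the dense method with the same parameter and exact line searches terminates on the same problem. It applies to every fixed value above one that was tested in [5]. A global convergence theorem for these values must therefore modify the method or restrict the problems or starting data.

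The results concern worst cases. Lemma 2.3 produces starting data on a stable manifold, and we do not claim that failure persists under perturbations or rounding. There is thus no conflict with the good performance reported in [5]. Nor do the examples rule out local convergence for $\phi>1$ when $H_0$ is close to the inverse Hessian.

The proof of Theorem 5.2 gives no bound on the dimension or the condition number. It remains open whether one dimension serves for all $\phi>1$ under exact line searches, as three does under sufficiently loose Wolfe conditions. It would also be interesting to find the threshold for exact line searches when the pattern is required to be diagonal or tridiagonal.
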